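# How Often Should One Cross-Validate? Exact Regret Rates for Sequential Bandwidth Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel predictor is applied to $T$ observations, and its bandwidth is re-selected by sequential cross-validation at $N$ time points. We determine, without logarithmic factors, how much the resulting predictions can lose against the best bandwidth in hindsight. For bell-shaped kernels, Lipschitz means and i.i.d. errors, the worst-case excess of the average squared error has the exact order $N^{-1}+T^{-1/2}$. Thus about $\sqrt T$ cross-validations are necessary and sufficient. Hölder means lead to three regimes, and for bounded means the excess vanishes if and only if $N/\sqrt T\to\infty$. Under dependence one can cross-validate too often: for a fixed Lipschitz mean and $1$-dependent Gaussian errors, the excess does not vanish unless $N/T\to0$. Exponential smoothing is immune to rough means and to dependence.

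## 1. Introduction

One-sided kernel smoothers are a standard tool for forecasting and monitoring the level of a series. Their bandwidth is usually chosen from the data. Since that choice is costly, it is revised only from time to time. This paper studies how the frequency of the revisions affects the accuracy of the forecasts.

We work in the setting of Steland (2010). The observations

$$Y_i=m(i/T)+\epsilon_i,\qquad 1\le i\le T, \tag{1.1}$$

become available one at a time. Each is predicted by a kernel average of its predecessors, with a bandwidth proportional to $T$. At each of $N$ time points one picks the bandwidth whose one-step predictions have had the smallest squared error so far, and keeps it until the next point.

Bandwidth selection by one-sided prediction errors was studied for classical regression by Hart and Yi (1998) and Gijbels, Pope and Wand (1999). For the sequential scheme, Steland (2010) proved uniform laws of large numbers for the criterion and consistency of its minimizer. He assumes $N/T\to0$ for i.i.d. errors and a fixed $N$ for dependent ones. Steland (2012) added functional central limit theorems under local alternatives. These results do not control the loss of the predictions actually issued, because a small error in the criterion can be paid anew at every revision. In particular, they leave the choice of $N$ open. For other forecasting models that choice has been examined empirically by Spiliotis and Petropoulos (2024).

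In online learning the scheme would be called a delayed follow-the-leader rule. Such rules can fail for non-convex classes; see Cesa-Bianchi and Lugosi (2006). The classical remedy, due to Hannan (1957) and Kalai and Vempala (2005), is to add artificial noise to the criterion. Closest to our work, Devroye, Lugosi and Neu (2013) give each of finitely many competitors its own independent random walk and obtain average regret of order $T^{-1/2}$. For random covariates with bounded densities, Block, Rakhlin and Shetty (2024) treat unperturbed least squares in a correctly specified model, and Voitovych et al. (2026) handle misspecification by adding Gaussian noise. In our problem the design is fixed, the competitors are biased and form a continuum, and nothing is added. The only randomness is the error sequence, which all competitors share and which may be discrete.

We show that this randomness is enough, and we find the exact price of infrequent revision. For bell-shaped kernels, Lipschitz means and i.i.d. errors, the worst-case regret is of order

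$$N^{-1}+T^{-1/2}.$$

We also obtain the exact order for every Hölder exponent $\beta\in[0,1]$. For $\beta>0$, uneven spacing of the time points does not improve it. The condition $N/T\to0$ plays no role for i.i.d. errors, but it turns out to be exactly what is needed under short-range dependence.

Section 2 lists the assumptions, and Section 3 defines the regret. Sections 4 and 5 contain the results for i.i.d. and dependent errors. Section 6 contrasts the Gaussian kernel with exponential smoothing. All proofs are in the appendix.

## 2. Assumptions and Sequential Predictors

For $\beta\in[0,1]$, let $\mathcal H_\beta$ be the set of functions $m:[0,1]\to[-1,1]$ with

$$|m(s)-m(t)|\le|s-t|^\beta,\qquad s\ne t. \tag{2.1}$$

The case $\beta=1$ is the Lipschitz model of Steland (2010), while $\mathcal H_0$ contains every function bounded by $1/2$. Adding a constant to $m$ changes no prediction error, so we need no sign condition. In Section 4 we assume that

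$$\epsilon_1,\epsilon_2,\dots\ \text{are i.i.d.},\qquad E\epsilon_1=0,\qquad 0<E\epsilon_1^4<\infty. \tag{2.2}$$

The kernel always satisfies

$$K:[0,\infty)\to[0,\infty)\ \text{is Lipschitz continuous},\qquad K(0)>0. \tag{2.3}$$

For the lower bounds it must also be bell-shaped at the origin: for some $z_0>0$,

$$K(z)=k(z^2)\ \text{ on }[0,z_0],\qquad k\in C^3[0,z_0^2],\qquad k'(0)<0. \tag{2.4}$$

The Epanechnikov, biweight, triweight, cosine and Gaussian kernels satisfy both conditions.

Fix $\Xi>1$. The bandwidth is $h=T/\xi$ with $\xi\in[1,\Xi]$, and the prediction of $Y_i$ is

$$\widehat m_i(\xi)=\frac{\sum_{l=1}^{i-1}K(\xi(i-l)/T)\,Y_l}{\sum_{l=1}^{i-1}K(\xi(i-l)/T)},\qquad 2\le i\le T+1. \tag{2.5}$$

By (2.3) the denominator is at least $c(i-1)$ once $T\ge T_0(K,\Xi)$, which we assume throughout.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $K$, $\Xi$, $\beta$, and on the error law in (2.2) or a stated moment bound. They never depend on $T$, $N$ or the time points. We write $a\asymp b$ if $cb\le a\le Cb$.

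## 3. Cross-Validation Schedules and Regret

After $n$ observations the cross-validation sum is

$$L_n(\xi)=\sum_{i=2}^n\bigl(Y_i-\widehat m_i(\xi)\bigr)^2,\qquad L_0=L_1=0 .$$

A *schedule* is a deterministic sequence of integers $0=t_0<t_1<\dots<t_N=T$. Its blocks are $I_j=\{t_{j-1}+1,\dots,t_j\}$, of lengths $b_j$. It is *equidistant* if $t_j=\lfloor jT/N\rfloor$, and then $T/(2N)\le b_j\le 2T/N$.

Let $\xi_j$ be a minimizer of $L_{t_j}$ over $[1,\Xi]$, chosen as any measurable function of $Y_1,\dots,Y_{t_j}$. In particular, the starting value $\xi_0$ is arbitrary. On $I_j$ the procedure predicts with $\xi_{j-1}$. Its *regret* is

$$R(m)=\frac1T\,E\Bigl[\sum_{j=1}^N\ \sum_{i\in I_j,\ i\ge2}\bigl(Y_i-\widehat m_i(\xi_{j-1})\bigr)^2-\min_\xi L_T(\xi)\Bigr], \tag{3.1}$$

and we put $R^*_\beta=\sup_{m\in\mathcal H_\beta}R(m)$. Thus $R(m)$ is the expected gap between the error the user has incurred and the error that cross-validation reports at the end.

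Telescoping gives

$$T\,R(m)=\sum_{j=1}^N E\rho_j,\qquad \rho_j=L_{t_j}(\xi_{j-1})-L_{t_j}(\xi_j)\ge0 . \tag{3.2}$$

A finer schedule produces more of these terms, so it is not evident that it reduces the regret.

**Remark 3.1.** One may compare with the best deterministic bandwidth instead, replacing $E\min_\xi L_T$ by $\min_\xi EL_T$. Under (2.2), Lemma A.4 shows that this changes (3.1) by $O(T^{-1/2})$.

## 4. Exact Rates for I.I.D. Errors

### 4.1. Upper bounds

We measure the roughness of the mean by

$$V_T(m)=\min_{u\in[-1,1]^T}\Bigl\{\sum_{i<T}|u_{i+1}-u_i|+\frac1{\sqrt T}\sum_{i\le T}\bigl(m(i/T)-u_i\bigr)^2\Bigr\}.$$

**Theorem 4.1.** *Assume (2.2) and (2.3). For the equidistant schedule and every $m:[0,1]\to[-1,1]$,*

$$R(m)\le C\Bigl(\frac1{\sqrt T}+\frac{1+V_T(m)}N\Bigr).$$

Since $V_T(m)$ is at most the total variation of $m$, finitely many jumps do not affect the order. Nothing is assumed about uniqueness of the best bandwidth.

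For Hölder classes define

$$r_\beta(T,N)=\begin{cases}N^{-\beta}, & N\le T^{1/(2+2\beta)},\\[2pt] T^{(1-\beta)/(2+2\beta)}/N, & T^{1/(2+2\beta)}\le N\le T^{1/(1+\beta)},\\[2pt] T^{-1/2}, & N\ge T^{1/(1+\beta)}.\end{cases}$$

Equivalently, $r_\beta\asymp T^{-1/2}+\min\{N^{-\beta},\,T^{(1-\beta)/(2+2\beta)}/N\}$.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, $R^*_\beta\le C\,r_\beta(T,N)$ for every $\beta\in[0,1]$.*

The main step is Lemma A.3. It says that the expected optimal value of the criterion has second differences of order $T^{-1/2}$ in the newest observation. For two competitors this resembles the concentration inequality of Kolmogorov and Rogozin (Rogozin, 1961). We obtain it for the whole family of bandwidths by exchanging errors on dyadic time scales. No complexity term for the family appears.

### 4.2. Lower bounds

**Theorem 4.3.** *Assume (2.2)–(2.4) and let $\beta\in[0,1]$. There are $c,\delta>0$ such that*

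$$R^*_\beta\ge c\,r_\beta(T,N)$$

*for every equidistant schedule with $\max_j b_j\le\delta T$. If $\beta>0$, this holds for every schedule with $\max_jb_j\le\delta T$.*

For equidistant schedules with $N$ above a fixed constant, Theorems 4.2 and 4.3 give $R_\beta^*\asymp r_\beta(T,N)$. This answers the question in the title.

- The best possible order $T^{-1/2}$ is reached exactly when $N$ is at least of order $T^{1/(1+\beta)}$. For Lipschitz means this is $\sqrt T$.
- For $\beta>0$, the worst-case regret tends to zero as soon as $N\to\infty$.
- For bounded means, it tends to zero if and only if $N/\sqrt T\to\infty$.

**Remark 4.1.** The unfavourable means are small perturbations, depending on $T$ and the schedule, of one Lipschitz function $m_0$. For $m_0$ the largest and the smallest bandwidth are both asymptotically optimal throughout a time interval, although they predict differently. Lemma A.5 constructs such a function for every kernel satisfying (2.3) and (2.4).

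**Remark 4.2.** The noise is essential in Theorem 4.2. If $\epsilon_i\equiv0$, then (A.12) with $P=2/N$ gives $R_0^*\ge c$ for all equidistant schedules with large $N$, including $N=T$.

## 5. Extensions to Dependent Errors

Write $\epsilon_{[j]}$ for the average of the errors over $I_j$.

**Theorem 5.1.** *Assume (2.3) and $E\epsilon_i^2\le M$ for all $i$. For the equidistant schedule,*

$$R_\beta^*\le C\bigl(N^{-\beta}+\max_j\|\epsilon_{[j]}\|_2\bigr).$$

For centred, weakly stationary errors with absolutely summable autocovariances, the last term is $O(\sqrt{N/T})$. It increases with $N$. The next theorem shows that this is a real effect.

**Theorem 5.2.** *Assume (2.3) and (2.4), and use the equidistant schedule with $N\ge N_0(K,\Xi,\beta)$. Let $\epsilon_i=\eta_i-\eta_{i-d}$, where the $\eta_i$ are i.i.d. standard normal and $1\le d\le T/N$.*

*(i) With constants independent of $d$,*

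$$R^*_\beta\asymp N^{-\beta}+\frac{N\sqrt d}{T}.$$

*(ii) For $d=1$ there is a function $m_0\in\mathcal H_1$, depending only on $K$ and $\Xi$, with $R(m_0)\ge cN/T$.*

Suppose that $\beta>0$ and $N\to\infty$. By the two theorems, $R_\beta^*\to0$ for all centred, weakly stationary errors with absolutely summable autocovariances if and only if $N/T\to0$. Cross-validating after every observation already fails for one fixed Lipschitz mean and Gaussian MA(1) errors. For Lipschitz means and these errors, $N\asymp\sqrt T$ is the only choice that attains the order $T^{-1/2}$.

We may also take the worst case over all centred, weakly stationary errors with $\sum_{l\in\mathbb Z}|\operatorname{Cov}(\epsilon_0,\epsilon_l)|\le4$. The choice $d=\lfloor T/N\rfloor$ shows that the exact order is then $N^{-\beta}+\sqrt{N/T}$. For $\beta>0$ it is smallest when $N\asymp T^{1/(1+2\beta)}$.

**Remark 5.1.** Part (ii) does not conflict with the consistency of the selected bandwidth in Steland (2010). During the relevant time interval the limiting criterion of $m_0$ has two minimizers, so its minimum is not well separated.

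## 6. Illustration: Gaussian Kernel versus Exponential Smoothing

The photovoltaic study of Steland (2010) combines the Gaussian kernel with a piecewise linear mean that has one jump. For such means and i.i.d. errors, Theorem 4.1 gives a regret of order at most $N^{-1}+T^{-1/2}$. By Theorems 4.3 and 5.2, the Gaussian kernel loses this guarantee when the mean is rough or the errors are dependent. Exponential smoothing keeps it.

**Theorem 6.1.** *Let $K(z)=e^{-z}$, and let $Y_1,\dots,Y_T$ be arbitrary random variables with $EY_i^2\le M$. For the equidistant schedule, the regret (3.1) is at most $C(N^{-1}+T^{-1/2})$.*

The reason is that with this kernel a bandwidth can win only by predicting almost exactly like the smallest one. The ties of Remark 4.1 therefore cannot occur. In particular, the lower bounds need some shape condition such as (2.4).

## Appendix A. Proofs

Put $\mu_i=m(i/T)$ and $\|X\|_p^*=\|\sup_\xi|X(\xi)|\,\|_p$. A bar denotes a running mean, as in $\bar Y_i=i^{-1}\sum_{l\le i}Y_l$, and the subscript $[j]$ denotes the mean over $I_j$. When a statistic is computed from data other than $Y$, we show the data as an argument.

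For $2\le i\le T+1$ write

$$\widehat m_i=\bar Y_{i-1}+g_i,\qquad g_i=\sum_{l<i}w_{il}Y_l,\qquad q_i=g_i\,(2\bar Y_{i-1}+g_i),$$

and set $g_1=q_1=0$. Define

$$G_n(\xi)=\sum_{i\le n}\bigl(2Y_ig_i(\xi)-q_i(\xi)\bigr).$$

Then $G_n+L_n$ does not depend on $\xi$. Hence $\xi_j$ maximizes $G_{t_j}$, and $\rho_j=G_{t_j}(\xi_j)-G_{t_j}(\xi_{j-1})$.

**Lemma A.1.** *Uniformly in $\xi$, and whenever the weights are defined,*

$$|w_{il}|\le\frac CT,\qquad |w_{i+1,l}-w_{il}|\le \frac C{iT},\qquad |w_{i,l+1}-w_{il}|\le\frac C{iT}. \tag{A.1}$$

*If $\max_i\|Y_i\|_p\le C$ for some $p\ge2$, then*

$$\|g_i\|_p^*\le\frac{Ci}T,\quad \|g_{i+1}-g_i\|_p^*\le\frac CT,\quad \|q_i\|_1^*\le C,\quad \|q_{i+1}-q_i\|_1^*\le\frac CT. \tag{A.2}$$

*Proof.* Let $K_l=K(\xi l/T)$. Then $(i-1)w_{il}=K_{i-l}/\bar K_{i-1}-1$. The sequences $K_l$ and $\bar K_l$ are bounded and have increments $O(1/T)$, and $\bar K_l\ge c$. So $(i-1)w_{il}$ has increments $O(1/T)$ in each index. It vanishes at $(i,l)=(2,1)$ and is therefore $O(i/T)$. This gives (A.1).

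The bounds on $g_i$ follow from Minkowski's inequality. Those on $q_i$ follow from the Cauchy–Schwarz inequality and $\|\bar Y_i-\bar Y_{i-1}\|_2\le C/i$. ∎

In the next two lemmas we assume (2.2) and $|m|\le1$.

**Lemma A.2.** *Let $8\le n\le T$ and $n/2\le i,i'\le n$. If $Y'$ arises from $Y$ by exchanging $\epsilon_i$ and $\epsilon_{i'}$, then*

$$\|G_n(Y')-G_n(Y)\|_2^*+n\,\|g_{n+1}(Y')-g_{n+1}(Y)\|_2^*\le C|i-i'|/T .$$

*If $Y'$ arises by replacing $\epsilon_i$ by $0$, the left side is at most $Cn/T$.*

*Proof.* We have $G_n(y)=y^\top Qy$ for the symmetric $n\times n$ matrix

$$Q_{il}=w_{i\vee l,\,i\wedge l}-\sum_{r=(i\vee l)+1}^n\Bigl(w_{ri}w_{rl}+\frac{w_{ri}+w_{rl}}{r-1}\Bigr),\qquad w_{ii}:=0 .$$

Let $i\ge n/2$. By (A.1), each summand is $O(1/(nT))$, so $|Q_{il}|\le C/T$.

When $i$ is increased by one, at most one summand disappears and each other summand changes by $O(1/(n^2T))$. The leading term changes by $O(1/(nT))$, except for $l\in\{i,i+1\}$, where it changes by $O(1/T)$. Hence

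$$\sum_l\sup_\xi|Q_{il}|\le \frac{Cn}T,\qquad \sum_l\sup_\xi|Q_{i'l}-Q_{il}|\le \frac{C|i-i'|}T.$$

Now use $G_n(Y')-G_n(Y)=(Y'-Y)^\top Q(Y'+Y)$ and the fourth moments. Finally, $g_{n+1}$ changes by $(\epsilon_i-\epsilon_{i'})(w_{n+1,i'}-w_{n+1,i})$ in the first case and by $-\epsilon_iw_{n+1,i}$ in the second, and (A.1) applies. ∎

Consider the random convex function

$$\Psi_n(x)=\max_\xi\{G_n(\xi)+2x\,g_{n+1}(\xi)\},\qquad x\in\mathbb R .$$

Controlling regret through the curvature of an expected maximum is a known device for artificial perturbations; see Abernethy et al. (2014). Here the curvature bound has to come from the errors themselves.

**Lemma A.3.** *For $1\le i\le n\le T$ and $x\in\mathbb R$,*

$$E[\Psi_n(x)+\Psi_n(-x)-2\Psi_n(0)]\le C(1+x^2)/\sqrt T, \tag{A.3}$$

$$E[\Psi_n(\epsilon_i)-\Psi_n(0)]\le C\bigl(T^{-1/2}+(n-i)/T\bigr). \tag{A.4}$$

*Proof.* By (A.2), the Lipschitz constant of $\Psi_n$ has $L_2$-norm at most $Cn/T$. This settles both claims for $n<8$, and (A.4) for $i<n/2$. Let $n\ge8$, and put $p=P(\epsilon_1>0)\in(0,1)$ and $U_i=1(\epsilon_i>0)-p$.

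*Step 1.* We show that

$$|E[\Psi_n(x)U_{n-1}U_n]|\le C/\sqrt T\qquad\text{for }|x|\le\sqrt n . \tag{A.5}$$

Let $r_0$ be the largest integer with $2^{r_0+2}\le n$. For $0\le r\le r_0$, let $U^{(r)}$ be the average of $U_{n-2l}$ over $0\le l<2^r$. Let $\widetilde U^{(r)}$ be the corresponding average of $U_{n-1-2l}$. The two kinds of averages use disjoint sets of indices, all above $n/2$, and their $L_2$-norms are at most $2^{-r/2}$. Put

$$H(r,s)=E\bigl[\Psi_n(x)\,U^{(r)}\widetilde U^{(s)}\bigr].$$

We must bound $H(0,0)$.

Let $i,i'$ be indices occurring in $U^{(r+1)}$, and let $Y'$ arise by exchanging $\epsilon_i$ and $\epsilon_{i'}$. The exchange preserves the law of the errors and leaves $\widetilde U^{(s)}$ unchanged. By Lemma A.2,

$$\bigl|E[\Psi_n(x)(U_i-U_{i'})\widetilde U^{(s)}]\bigr|=\bigl|E[\{\Psi_n(x;Y)-\Psi_n(x;Y')\}U_i\widetilde U^{(s)}]\bigr|\le \frac{C\,2^{r-s/2}}T .$$

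Averaging over $i$ and $i'$ gives $|H(r+1,r)-H(r,r)|\le C2^{r/2}/T$. With the roles of the two averages reversed, we get the same bound for $|H(r+1,r+1)-H(r+1,r)|$. Summing over $r$,

$$|H(0,0)-H(r_0,r_0)|\le C\sqrt n/T .$$

Now let $i$ occur in $U^{(r_0)}$, and let $Y'$ arise by replacing $\epsilon_i$ by $0$. By independence, $E[\Psi_n(x;Y')U_i\widetilde U^{(r_0)}]=0$. The second part of Lemma A.2 thus yields

$$|H(r_0,r_0)|\le C(n/T)2^{-r_0/2}\le C\sqrt n/T.$$

This proves (A.5).

*Step 2.* Let $Y^\circ$ be the data with $\epsilon_{n-1}$ and $\epsilon_n$ replaced by $0$, and let $\chi(x)=E\Psi_n(x;Y^\circ)$. The function $\chi$ is convex, with Lipschitz constant at most $Cn/T$.

Only the last two summands of $G_n$ are affected by this replacement. By (A.1) and (A.2),

$$\|G_n(Y)-G_n(Y^\circ)-2(\epsilon_{n-1}+\epsilon_n)g_{n+1}(Y^\circ)\|_1^*\le C/T$$

and $\|g_{n+1}(Y)-g_{n+1}(Y^\circ)\|_2^*\le C/T$. Hence, for any random variable $X$,

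$$\|\Psi_n(X;Y)-\Psi_n(X+\epsilon_{n-1}+\epsilon_n;Y^\circ)\|_1\le C(1+\|X\|_2)/T . \tag{A.6}$$

Together with (A.5) and independence, this gives

$$E[\chi(x+\epsilon_{n-1}+\epsilon_n)U_{n-1}U_n]\le C/\sqrt T,\qquad |x|\le\sqrt n .$$

The left side equals $p^2(1-p)^2$ times the expectation of

$$\chi(x+a^++b^+)-\chi(x+a^++b^-)-\chi(x+a^-+b^+)+\chi(x+a^-+b^-).$$

Here the four variables are independent, $a^+,b^+$ have the law of $\epsilon_1$ given $\epsilon_1>0$, and $a^-,b^-$ have its law given $\epsilon_1\le0$.

By convexity, this expression is nonnegative and increases with the rectangle $[a^-,a^+]\times[b^-,b^+]$. Since $\epsilon_1$ is centred and non-degenerate, there is $\gamma>0$ such that the rectangle contains $[-\gamma/2,\gamma/2]^2$ with positive probability. Therefore

$$\chi(x+\gamma)-2\chi(x)+\chi(x-\gamma)\le C/\sqrt T,\qquad |x|\le\sqrt n .$$

Let $\chi'(0)$ be a subgradient at $0$. We claim that

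$$0\le\chi(z)-\chi(0)-\chi'(0)z\le C(1+z^2)/\sqrt T,\qquad z\in\mathbb R. \tag{A.7}$$

For $|z|\le\sqrt n$, sum the second differences twice along $\gamma\mathbb Z$, and use that the middle expression is monotone on each half-line. For $|z|>\sqrt n$, it is at most $Cn|z|/T\le Cz^2/\sqrt T$.

*Step 3.* By (A.6) and (A.7),

$$E\Psi_n(x)=\chi(0)+\chi'(0)x+O\bigl((1+x^2)/\sqrt T\bigr),\qquad E\Psi_n(\epsilon_n)=\chi(0)+O(1/\sqrt T).$$

This proves (A.3), and (A.4) for $i=n$. For $n/2\le i<n$, let $Y'$ arise by exchanging $\epsilon_i$ and $\epsilon_n$. Then $E\Psi_n(\epsilon_i;Y)=E\Psi_n(\epsilon_n;Y')$. By Lemma A.2 this differs from $E\Psi_n(\epsilon_n;Y)$ by at most $C(n-i)/T$. ∎

**Proof of Theorems 4.1, 4.2 and 5.1.** Put $\Sigma=\sum_jE\rho_j/b_j$. By (3.2), $R(m)\le2\Sigma/N$. At first we use only that the $Y_i$ have bounded second moments.

Since $\xi_{j-1}$ maximizes $G_{t_{j-1}}$,

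$$\rho_j\le(G_{t_j}-G_{t_{j-1}})(\xi_j)-(G_{t_j}-G_{t_{j-1}})(\xi_{j-1}).$$

This is the usual be-the-leader step (Kalai and Vempala, 2005).

Take any numbers $v_1,\dots,v_N\in[-1,1]$, and set $x_j=\mu_{[j]}-v_j$ and $\phi_j=2v_jg_{t_j+1}-q_{t_j+1}$. By (A.2),

$$\bigl\|b_j^{-1}(G_{t_j}-G_{t_{j-1}})-\phi_j-2(x_j+\epsilon_{[j]})g_{t_j+1}\bigr\|_1^*\le C/N .$$

Moreover,

$$\sum_{j=1}^N[\phi_j(\xi_j)-\phi_j(\xi_{j-1})]=\phi_N(\xi_N)-\phi_1(\xi_0)+\sum_{j<N}(\phi_j-\phi_{j+1})(\xi_j),$$

and $\|\phi_j-\phi_{j+1}\|_1^*\le C(|v_{j+1}-v_j|+1/N)$. With $\zeta_j=g_{t_j+1}(\xi_j)-g_{t_j+1}(\xi_{j-1})$ we obtain

$$\Sigma\le C\Bigl(1+\sum_{j<N}|v_{j+1}-v_j|\Bigr)+2\sum_jx_jE\zeta_j+2\sum_jE[\epsilon_{[j]}\zeta_j]. \tag{A.8}$$

For $m\in\mathcal H_\beta$, the choice $v_j=\mu_{[j]}$ gives $x_j=0$ and $\sum|v_{j+1}-v_j|\le CN^{1-\beta}$. Since $\|\zeta_j\|_2\le C$, Theorem 5.1 follows.

Now assume (2.2), and let $n=t_j$. Evaluating the maxima at $\xi_j$ and $\xi_{j-1}$ gives

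$$\Psi_n(x)+\Psi_n(-x)-2\Psi_n(0)\ge2x\zeta_j-\rho_j.$$

By (A.3) with $x=2b_jx_j$,

$$2x_jE\zeta_j\le\frac{E\rho_j}{2b_j}+\frac{C(1+b_jx_j^2)}{\sqrt T}.$$

For $i\in I_j$ we have $2\epsilon_ig_{n+1}(\xi_j)\le\Psi_n(\epsilon_i)-\Psi_n(0)$. Also, $\epsilon_i$ is independent of $g_i(\xi_{j-1})$, so (A.2) gives $|E[\epsilon_ig_{n+1}(\xi_{j-1})]|\le C/N$. By (A.4),

$$E[\epsilon_{[j]}\zeta_j]\le C(T^{-1/2}+N^{-1}).$$

Insert both estimates in (A.8) and move $\Sigma/2$ to the left. The result is

$$\Sigma\le C\Bigl(1+\frac N{\sqrt T}+\sum_{j<N}|v_{j+1}-v_j|+\frac1{\sqrt T}\sum_jb_jx_j^2\Bigr). \tag{A.9}$$

Let $u$ attain $V_T(m)$, and take $v_j=u_{[j]}$. The variation of $v$ is at most twice that of $u$, and $\sum_jb_jx_j^2\le\sum_i(\mu_i-u_i)^2$ by Jensen's inequality. This proves Theorem 4.1.

For $m\in\mathcal H_\beta$, let $J=\lceil T^{1/(2+2\beta)}\rceil$ and $u_i=m(\lceil iJ/T\rceil/J)$. Then

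$$V_T(m)\le J^{1-\beta}+\sqrt T\,J^{-2\beta}\le CT^{(1-\beta)/(2+2\beta)}.$$

On the other hand, (A.9) with $v_j=\mu_{[j]}$ gives $R(m)\le C(T^{-1/2}+N^{-\beta})$. Together with Theorem 4.1, these bounds prove Theorem 4.2. ∎

We turn to the lower bounds. For Lipschitz $m$ define

$$f_\xi(t;m)=\frac{\int_0^1K(\xi t(1-u))\,m(tu)\,du}{\int_0^1K(\xi t(1-u))\,du},\qquad \ell_t(\xi;m)=\int_0^t\bigl(m(s)-f_\xi(s;m)\bigr)^2ds,$$

and $\mathcal D_t(m)=\ell_t(1;m)-\ell_t(\Xi;m)$. Let $\partial_\vartheta$ denote differentiation with respect to $\vartheta=\xi^2$. Under (2.4), put $\tau_0=\min(1,z_0/\Xi)$.

**Lemma A.4.** *Let $m$ be bounded. Let $Z_1,\dots,Z_T$ have partial sums $S_n$, with $\|Z_i\|_4\le M$ and $\|S_n\|_4\le A$ for all $i,n$. Then*

$$\|g_i(Z)\|_4^*\le CA/T,\qquad \|G_n(\mu+Z)-G_n(\mu)\|_1^*\le CA .$$

*If $m$ is Lipschitz, then uniformly in $\xi$,*

$$|\widehat m_i(\xi;\mu)-f_\xi(i/T;m)|\le C/T,\qquad |L_n(\xi;\mu)-T\ell_{n/T}(\xi;m)|\le C .$$

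*Under (2.4), the same bounds hold for the first two $\vartheta$-derivatives if $i,n\le\tau_0T$. The constants depend on $m$ only through its supremum norm and, in the second display, its Lipschitz constant.*

*Proof.* The first bound follows from (A.1) by summation by parts. With $Y=\mu+Z$, the difference $G_n(Y)-G_n(\mu)$ equals

$$\sum_{i=2}^n\Bigl\{2Z_ig_i(Y)-2\bar Z_{i-1}g_i(Y)+\bigl[2(\mu_i-\bar\mu_{i-1})-g_i(Y)-g_i(\mu)\bigr]g_i(Z)\Bigr\}.$$

By summation by parts and (A.2), the sum of the first terms has norm $O(A)$. Each remaining term has norm $O(A/T)$, because $\|\bar Z_{i-1}\|_2\le A/(i-1)$ and $\|g_i(Y)\|_2^*\le Ci/T$.

For $t=i/T$, divide the numerator and denominator of (2.5) by $i-1$. They become Riemann sums of mesh $1/(i-1)$ for the integrals defining $f_\xi(t;m)$. The integrands have Lipschitz constants $O(t)$, so the error is $O(1/T)$. Since $f_\xi(\cdot\,;m)$ is Lipschitz, the bound for $L_n$ follows.

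Under (2.4), the functions $\partial^p_\vartheta k(\vartheta s^2)$, $p\le2$, are uniformly Lipschitz in $s\in[0,\tau_0]$. The proof of Lemma A.1 therefore applies to $\partial_\vartheta^pw_{il}$, and the above arguments apply to the differentiated expressions. ∎

**Lemma A.5.** *Assume (2.4). There are $0<\tau<\tau'<\tau_0$ and functions $m_0,\nu$ on $[0,1]$, with supremum norms and Lipschitz constants at most $1/4$, such that for all $t\in[\tau,\tau']$:*

*(a) $\mathcal D_t(m_0)=0$ and $\partial_\alpha\mathcal D_t(m_0+\alpha\nu)|_{\alpha=0}>0$;*

*(b) $\partial^2_\vartheta\ell_t(\xi;m_0)<0$ for all $\xi\in[1,\Xi]$;*

*(c) $f_1(t;m_0)\ne f_\Xi(t;m_0)$;*

*(d) $m_0(t)=\tfrac12\{f_1(t;m_0)+f_\Xi(t;m_0)\}$.*

*Proof. Step 1: an expansion for short times.* Normalize $k(0)=1$, put $k_1=-k'(0)$, and write $k(x/k_1)=1-x+\kappa x^2+O(x^3)$.

For a Lipschitz function $v$ on $[0,1]$, let $m(t)=v(t/\tau)$ on $[0,\tau]$. Then $F(r,\theta)=f_\xi(\tau r;m)$ and $\ell_\tau(\xi;m)/\tau$ depend on $(\tau,\xi)$ only through $\theta=k_1\tau^2\xi^2$, and they are $C^3$ in $\theta$ near $0$.

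With $v_p(r)=\int_0^1(1-u)^pv(ru)\,du$, expanding the quotient gives $F=v_0+\theta F_1+\theta^2F_2+O(\theta^3)$, where

$$F_1=r^2\Bigl(\frac{v_0}3-v_2\Bigr),\qquad F_2=\frac{r^2F_1}3+\kappa r^4\Bigl(v_4-\frac{v_0}5\Bigr).$$

Hence $\ell_\tau/\tau=\text{const}-2\theta B_1(v)-\theta^2B_2(v)+O(\theta^3)$, with the quadratic forms

$$B_1(v)=\int_0^1(v-v_0)F_1\,dr,\qquad B_2(v)=\int_0^1\bigl[2(v-v_0)F_2-F_1^2\bigr]dr .$$

We claim that some $v$ satisfies

$$B_1(v)=0,\qquad B_2(v)>0,\qquad F_1(1)\ne0 . \tag{A.10}$$

If $\kappa\ge2/5$, take $v=r-r^2$. Then

$$v-v_0=\frac r2-\frac{2r^2}3,\qquad F_1=\frac{r^3}{12}-\frac{7r^4}{90},\qquad v_4-\frac{v_0}5=-\frac r{15}+\frac{2r^2}{35}.$$

Thus $F_1(1)=1/180$, $B_1=\frac1{120}-\frac{17}{1080}+\frac1{135}=0$, and

$$B_2=-\frac5{81648}+\frac\kappa{3780}-\frac{179}{4082400}=\frac{1080\kappa-429}{4082400}>0 .$$

If $\kappa<2/5$, start from $r^3$. For this function $F_1=r^5/15$ and $F_2=(\frac1{45}-\frac{13\kappa}{280})r^7$, so

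$$B_1(r^3)=\frac1{180},\qquad B_2(r^3)=\frac{13}{11}\Bigl(\frac1{450}-\frac{3\kappa}{560}\Bigr)>0 .$$

We cancel $B_1$ by an early oscillation. Let $\omega=\varphi^{(5)}$ with $0\ne\varphi\in C_c^\infty(1/2,1)$. Then $\omega_p=p!\,r^{-p-1}\varphi^{(4-p)}$ for $p\le4$. Integration by parts and Wirtinger's inequality give

$$B_1(\omega)=\int\frac{(\varphi''')^2}{r^2}-\frac12\int(\varphi^{(4)})^2\le(4-2\pi^2)\int(\varphi''')^2<0 .$$

Put $\omega^\sigma(r)=\sigma^{-3/2}\omega(r/\sigma)$. Then $B_1(\omega^\sigma)=B_1(\omega)$ and $B_2(\omega^\sigma)=\sigma^2B_2(\omega)$. The functions $\omega^\sigma$ and $\omega^\sigma_p$, $p\le4$, vanish outside $[0,\sigma]$, so the cross terms with $r^3$ are $O(\sigma^{9/2})$. As $\sigma\to0$, locally uniformly in $\lambda$,

$$B_1(r^3+\lambda\omega^\sigma)\to\tfrac1{180}+\lambda^2B_1(\omega),\qquad B_2(r^3+\lambda\omega^\sigma)\to B_2(r^3),$$

while $F_1(1)=1/15$. The intermediate value theorem now gives (A.10).

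*Step 2: a tie at one time point.* Let $\psi$ be a Lipschitz probability density on $[1-\sigma,1]$, extended continuously by zero. For small $\sigma$, the functions $\psi_p$ are bounded by $2$ and vanish on $[0,1-\sigma]$. Hence $\partial_\alpha B_1(v+\alpha\psi)|_{\alpha=0}\to F_1(1)\neq0$ as $\sigma\to0$. Fix $\psi$ so that this derivative is nonzero.

For $m=(v+\alpha\psi)(\cdot/\tau)$, the quantity $\mathcal D_\tau(m)/\{k_1\tau^3(\Xi^2-1)\}$ is a quadratic polynomial in $\alpha$. As $\tau\to0$ it converges to $2B_1(v+\alpha\psi)$, so it has a simple zero $\alpha_\tau\to0$. Put

$$m_0=(v+\alpha_\tau\psi)(\cdot/\tau),\qquad \nu=\pm\psi(\cdot/\tau).$$

With the right sign, (a) holds at $t=\tau$. By (A.10) and continuity in $(\theta,\alpha)$, so do (b) and (c) if $\tau$ is small. Fix such a $\tau<\tau_0$.

*Step 3: making the tie last.* Let $\Lambda(m)=m(\tau)-\frac12(f_1+f_\Xi)(\tau;m)$ and $\varrho_\sigma(t)=(1-(\tau-t)/\sigma)_+$ on $[0,\tau]$. Then $\Lambda(\varrho_\sigma)\to1$ as $\sigma\to0$. Subtracting bounded multiples of $\varrho_\sigma$ from $m_0$ and $\nu$, we achieve $\Lambda(m_0)=\Lambda(\nu)=0$.

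By bounded convergence, this changes the quantities in (a)–(c) at $t=\tau$ by $o(1)$, uniformly in $\xi$. The zero in (a) is simple. For small $\sigma$ we can therefore restore it by adding a small multiple of $\nu$ to $m_0$. Now (a)–(d) hold at $t=\tau$.

Extend $\nu$ to $[\tau,1]$ as a constant. Extend $m_0$ by solving (d), which is a linear Volterra equation of the second kind with a Lipschitz kernel for $t\ge\tau$. Its solution is Lipschitz, and it joins continuously at $\tau$ because $\Lambda(m_0)=0$.

By (d), $(m_0-f_1)^2=(m_0-f_\Xi)^2$ on $[\tau,1]$, so $\mathcal D_t(m_0)=0$ there. The strict inequalities persist on some interval $[\tau,\tau']$. Finally, multiply $m_0$ and $\nu$ by a small positive constant. ∎

Let $\mathcal J=\{j:\tau T\le t_{j-1}<t_j\le\tau'T\}$. The next lemma bounds the regret from below by a quadratic variation. Its averaging over a level $a$ imitates the occupation formula for local time. For other bounds of regret by quadratic variation, see Gofer and Mansour (2016).

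**Lemma A.6.** *Assume (2.4) and let $M\ge1$. There are constants $c,C,C_0$ with the following property. Let $Z$ be as in Lemma A.4, with $1\le A\le cT$. Suppose that its block sums $X_j=S_{t_j}-S_{t_{j-1}}$ satisfy $\|X_j\|_4\le M\|X_j\|_2$. Put*

$$Y_i^a=m_0(i/T)+(a/T)\,\nu(i/T)+Z_i .$$

*Then $C_0A\le T$, and for every $j\in\mathcal J$,*

$$\frac1{2C_0A}\int_{-C_0A}^{C_0A}E\rho_j(Y^a)\,da\ \ge\ \frac1A\Bigl(c\,EX_j^2-C\,\frac{A^2b_j^2}{T^2}\Bigr).$$

*Proof.* Let $D_n(a)=L_n(1;Y^a)-L_n(\Xi;Y^a)$ and $\Delta_n=\widehat m_n(\Xi;Y^0)-\widehat m_n(1;Y^0)$.

Apply Lemma A.4 to $m_0$ and $m_0\pm\nu$. The criteria are quadratic in $\alpha=a/T$, so their values and derivatives for $|\alpha|\le1$ are controlled by these three cases. For $\tau T\le n\le\tau'T$ we obtain random variables $W_n$ with $EW_n\le C_1A$ and $|D_n(0)|\le W_n$, such that each of

$$\partial_aD_n(a)-\partial_\alpha\mathcal D_{n/T}(m_0+\alpha\nu),$$

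$$T^{-1}\partial_\vartheta^2L_n(\xi;Y^a)-\partial_\vartheta^2\ell_{n/T}(\xi;m_0+\alpha\nu),$$

$$\Delta_n-(f_\Xi-f_1)(n/T;m_0)$$

is at most $W_n/T$ in absolute value, for all $\xi$ and $|a|\le T$.

Let $\Omega_j$ be the event that $W_n\le8M^4C_1A$ for both $n=t_{j-1}$ and $n=t_j$. Then $P(\Omega_j^c)\le1/(4M^4)$.

By Lemma A.5 and compactness, there is $c_1>0$ with the following property. If $C_0=8M^4C_1/c_1$ and $A/T$ is small enough, then on $\Omega_j$,

$$c_1\le\partial_aD_n(a)\le1/c_1,\qquad \partial_\vartheta^2L_n(\xi;Y^a)<0,\qquad |\Delta_n|\ge c_1 \tag{A.11}$$

for both values of $n$, all $\xi$ and all $|a|\le C_0A$.

On $\Omega_j$, therefore, $D_n$ has exactly one zero $a_n$ in $[-C_0A,C_0A]$. By strict concavity, the minimizer of $L_n$ is $1$ for $a<a_n$ and $\Xi$ for $a>a_n$. For $a$ strictly between $a_{t_{j-1}}$ and $a_{t_j}$, the two selected bandwidths differ, and

$$\rho_j=|D_{t_j}(a)|\ge c_1|a-a_{t_j}|.$$

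Consequently, on $\Omega_j$,

$$\int_{-C_0A}^{C_0A}\rho_j\,da\ge\frac{c_1}2(a_{t_j}-a_{t_{j-1}})^2\ge\frac{c_1^3}2\bigl[(D_{t_j}-D_{t_{j-1}})(a_{t_{j-1}})\bigr]^2 .$$

It remains to estimate this increment. With all predictors computed from $Y^a$,

$$(D_{t_j}-D_{t_{j-1}})(a)=2\sum_{i\in I_j}\bigl(\widehat m_i(\Xi)-\widehat m_i(1)\bigr)\Bigl(Y_i^a-\frac{\widehat m_i(1)+\widehat m_i(\Xi)}2\Bigr).$$

We make three replacements, each at a cost of $O(Ab_j/T)$ in $L_2$.

1. Replace $a$ by $0$. This changes both factors by $O(A/T)$, uniformly in $|a|\le C_0A$.
2. Replace the last factor by $Z_i$. By Lemma A.5(d), Lemma A.4 and $i-1\ge\tau T$, the difference has $L_4$-norm $O(A/T)$.
3. Replace $\sum_{i\in I_j}\Delta_iZ_i$ by $\Delta_{t_j}X_j$. Here we sum by parts and use $\|\Delta_{i+1}-\Delta_i\|_4\le C/T$.

Thus

$$\mathcal E_j=\sup_{|a|\le C_0A}\bigl|(D_{t_j}-D_{t_{j-1}})(a)-2\Delta_{t_j}X_j\bigr|$$

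satisfies $\|\mathcal E_j\|_2\le CAb_j/T$. On $\Omega_j$ the integral of $\rho_j$ is at least $cX_j^2-C\mathcal E_j^2$, and elsewhere it is nonnegative. Finally,

$$E[X_j^2\,1_{\Omega_j^c}]\le\|X_j\|_4^2\,P(\Omega_j^c)^{1/2}\le\tfrac12EX_j^2 .$$

Taking expectations completes the proof. ∎

**Proof of Theorem 4.3.** Put $s_j=b_j/T$. If $\delta$ is small, then $\sum_{j\in\mathcal J}s_j\ge(\tau'-\tau)/2$, and $T\ge N\ge1/\delta$ is large. Since all $\rho_j$ are nonnegative, Lemma A.6 may be summed over any subset of $\mathcal J$.

First take $Z=\epsilon$ and $A=C\sqrt T$. The means $m_0+a\nu/T$ belong to $\mathcal H_\beta$. For small $\delta$,

$$TR_\beta^*\ge\sqrt T\sum_{j\in\mathcal J}(cs_j-Cs_j^2)\ge c\sqrt T .$$

Next take

$$Z_i=\epsilon_i+\tfrac14P^\beta\sin\bigl(i/(PT)+\phi\bigr),\qquad \phi\in\{0,\pi/2\},\quad 1/T\le P\le1 .$$

The added function has $\beta$-Hölder constant at most $1/2$, so the means again lie in $\mathcal H_\beta$. Its partial sums are $O(TP^{1+\beta})$. We may thus take $A=CTP^{1+\beta}$ whenever

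$$1+\max_n\|\epsilon_1+\dots+\epsilon_n\|_4=O(TP^{1+\beta}).$$

Under (2.2) this holds for $P\ge T^{-1/(2+2\beta)}$.

If $s_j\le P$, the argument of the sine varies by at most $1$ on $I_j$. The values of $EX_j^2$ for the two phases then add up to at least $cP^{2\beta}b_j^2$. The error term in Lemma A.6 is $CP^{2+2\beta}b_j^2$, which is absorbed if $P$ is at most a small constant $P_0$. Averaging over the two phases gives

$$R_\beta^*\ge c\,P^{\beta-1}\sum_{j\in\mathcal J:\ s_j\le P}s_j^2 . \tag{A.12}$$

Let $P_1=\max\{2/N,\,T^{-1/(2+2\beta)}\}$ and $z=NP_1^{1-\beta}R_\beta^*$. Choose $\delta$ so small that $P_1\le P_0$ and $2\delta\le P_0$. By (A.12) and the Cauchy–Schwarz inequality,

$$\sum_{j\in\mathcal J:\ s_j\le P_1}s_j\le C\sqrt z .$$

An equidistant schedule has no other blocks. For a general schedule and $\beta>0$, apply (A.12) with $P=2^lP_1$, $l\ge1$. It shows that the $s_j\in(P/2,P]$ with $j\in\mathcal J$ sum to at most $CR_\beta^*P^{-\beta}$. Hence

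$$\sum_{j\in\mathcal J:\ s_j>P_1}s_j\le CR_\beta^*P_1^{-\beta}\le Cz .$$

In both cases $(\tau'-\tau)/2\le C(\sqrt z+z)$, so $z\ge c$. This means

$$R_\beta^*\ge c\min\{N^{-\beta},\,T^{(1-\beta)/(2+2\beta)}/N\}.$$

Combining this with $R^*_\beta\ge cT^{-1/2}$ proves the theorem. ∎

**Proof of Theorem 5.2.** (i) A sum of $n$ consecutive errors is centred Gaussian with variance $2\min(n,d)$, and $b_j\ge d$. The upper bound thus follows from Theorem 5.1.

For the lower bound, apply Lemma A.6 with $Z=\epsilon$ and $A=2\sqrt d$. Since $EX_j^2=2d$ and $|\mathcal J|\ge cN$, we get $TR_\beta^*\ge cN\sqrt d$ for large $N_0$. This suffices unless $N^{-\beta}>N\sqrt d/T$. In that case $\sqrt d<TN^{-1-\beta}$, so (A.12) applies with $P=2/N$. It yields $R_\beta^*\ge cN^{-\beta}$.

(ii) Take $m_0$ from Lemma A.5, and use the proof of Lemma A.6 with $Z=\epsilon$, $A=2$ and $a=0$. For $n=t_j$ with $j\in\mathcal J$, write

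$$D_n(0)=2\Delta_n\eta_n+D^\circ.$$

The variables $\Delta_n$, $D^\circ$ and $\xi_{j-1}$ are functions of $\eta_0,\dots,\eta_{n-1}$, and $E|D^\circ|\le C$. By (A.11) and Markov's inequality, there is a constant $C_2$ such that the event

$$\{\xi_{j-1}\in\{1,\Xi\},\ \ |\Delta_n|\ge c_1,\ \ |D^\circ|\le C_2\}$$

has probability at least $1/2$.

If $\xi_{j-1}=1$, then $\rho_j\ge D_n(0)$. If $\xi_{j-1}=\Xi$, then $\rho_j\ge-D_n(0)$. On the above event, the conditional probability of $\rho_j\ge1$ given $\eta_0,\dots,\eta_{n-1}$ is therefore at least $P(2c_1\eta_n\ge1+C_2)>0$. Hence $E\rho_j\ge c$, and summing over $\mathcal J$ gives the claim. ∎

**Proof of Theorem 6.1.** A dot denotes differentiation with respect to $\xi$. Put

$$e_i=Y_i-\widehat m_i,\qquad u_i=\partial_\xi\widehat m_i,\qquad \lambda_i=\Bigl(\sum_{l=0}^{i-1}e^{-\xi l/T}\Bigr)^{-1}.$$

For $i\ge2$ we have $\widehat m_{i+1}=\widehat m_i+\lambda_ie_i$. Hence $u_2=0$ and $u_{i+1}=(1-\lambda_i)u_i+\dot\lambda_ie_i$. Squaring this recursion gives, for $n\ge2$,

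$$-\dot L_n=2\sum_{i=2}^ne_iu_i=\sum_{i=2}^n\Bigl[\frac{u_{i+1}^2}{(1-\lambda_i)\dot\lambda_i}-\frac{(1-\lambda_i)u_i^2}{\dot\lambda_i}-\frac{\dot\lambda_ie_i^2}{1-\lambda_i}\Bigr].$$

Here $\dot\lambda_i=\lambda_i^2T^{-1}\sum_{l<i}le^{-\xi l/T}\asymp1/T$ and $1-\lambda_i=e^{-\xi/T}\lambda_i/\lambda_{i-1}\ge c$. For $i\ge3$,

$$\dot\lambda_i/\dot\lambda_{i-1}\ge(\lambda_i/\lambda_{i-1})^2\ge(1-\lambda_i)^2\ge(1-\lambda_i)(1-\lambda_{i-1}).$$

So the total coefficients of $u_3^2,\dots,u_n^2$ are nonnegative, and

$$-\dot L_n\ge cTu_{n+1}^2-\frac CT\sum_{i=2}^T\sup_\xi e_i^2 .$$

Integrate from $\xi$ to $\Xi$ and apply the Cauchy–Schwarz inequality. We obtain a random variable $W\ge0$ with $EW\le C$ such that

$$L_n(\xi)-L_n(\Xi)\ge cT\bigl(g_{n+1}(\Xi)-g_{n+1}(\xi)\bigr)^2-W$$

for all $\xi$ and $n$. The cases $n\le1$ are trivial.

At $n=t_{j-1}$ and $\xi=\xi_{j-1}$, the left side is at most $0$. With (A.2) it follows that

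$$\|\widehat m_i(\xi_{j-1})-\widehat m_i(\Xi)\|_2\le C(T^{-1/2}+N^{-1}),\qquad i\in I_j,\ i\ge2.$$

The expected loss of the procedure thus exceeds $EL_T(\Xi)$ by at most $CT(T^{-1/2}+N^{-1})$. Since $L_T(\Xi)\le\min_\xi L_T(\xi)+W$, the theorem follows. ∎
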